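\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hash}{\operatorname{hash}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ox}{\otimes}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\tv}{\mathbf{t}}
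\newcommand{\CORREQ}{\mathtt{Corr}}
\newcommand{\QUEQ}{\mathtt{Quantum}}
\newcommand{\BIEQ}{\mathtt{B.I.}}

\title{The Complexity of Finding Quantum Correlated Equilibria\\
in Games of Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game of incomplete information, the quantum correlated equilibria lie
between the classical correlated equilibria and the belief-invariant ones,
which can be found by linear programming. Auletta, Ferraioli, Rai, Scarpa and
Winter asked how hard it is to obtain a quantum equilibrium, when any
equilibrium will do. We study this question for games given by their payoff
tables, with inverse-polynomial error in the incentive constraints.

We prove that, under every polynomial bound on the dimension of the advice,
finding a quantum correlated equilibrium of a two-player game is PPAD-complete.
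With no bound on the dimension, we prove that approximating the outcome
distribution of some quantum correlated equilibrium is polynomial-time
equivalent to the same task for classical correlated equilibria, and at least
as hard as Sink-of-Verifiable-Line.

Both results rest on a rounding theorem. We construct two-player games in which
the incentives force certain observables to nearly commute in every
equilibrium, with bounds that do not depend on the dimension.
\end{abstract}

\section{Introduction}

One of the attractions of correlated equilibrium \cite{Aumann} is
computational. In a game of complete information it is the solution of a linear
program, whereas finding a Nash equilibrium is PPAD-complete \cite{DGP,CDT}.
Quantum advice yields no further outcomes in such games \cite{Zhang}.

When the players have private types, the kind of advice matters. Auletta et
al.\ \cite{AFRSW} arrange the possibilities in a chain
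\[
 \CORREQ(G)\subset\QUEQ(G)\subset\BIEQ(G),
\]
in which the advice is a shared random variable, a shared quantum state, or a
non-signalling device. Quantum advice creates new and socially better
equilibria \cite{Pappa,AMP}, even when the state is separable \cite{WSW}. The
first open problem of \cite{AFRSW} asks for the complexity of sampling a
quantum or a belief-invariant equilibrium.

The belief-invariant case is a linear program (Remark~\ref{rem:lp}). The reason
is that a player queries the device for one type only, and so has few
deviations. Classical advice instead tells her what to do for every type that
she might have had, and she can base a deviation on this whole list. Quantum
advice shares a feature with the easy case: measuring it for one type can
destroy the advice for the others. One could therefore hope for an efficient
algorithm, perhaps a quantum one. The \emph{optimal} quantum welfare is
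uncomputable \cite{MIP}, but this says nothing about finding an arbitrary
equilibrium.

The closest earlier work concerns classical advice. Correlated equilibria with
constant ex-ante error can be found in polynomial time \cite{DDFG,PR}.
Anagnostides et al.\ \cite{Beyond,Fixed} recently proved hardness at higher
accuracy. In particular, \cite{Fixed} gives PPAD-hardness under every
polynomial support bound for concave games and for games on polytopes. There
the accuracy must be fine relative to the support, and the authors point out
that this obstructs discretizing the strategies. Cheval et al.\ \cite{CHPS}
prove PPAD-completeness for exact equilibria of two-player extensive-form
games, under a specific quadratic support bound. These results do not cover
quantum advice. The quantum problem has more solutions, and a quantum solution
need not define any joint distribution of the actions of one player's types.

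\paragraph{Our contribution.}
Games are given by tables of total length $|G|$, with payoffs in $[0,1]$, and
errors are inverse polynomial. We prove the following.
\begin{enumerate}
\item For every constant $c$, finding a $(1/|G|)$-approximate quantum
correlated equilibrium of a two-player game, with local dimension at most
$|G|^c$, is PPAD-complete (Theorem~\ref{thm:ppad}). Thus no polynomial-time
algorithm writes down the matrices of such an equilibrium, unless Nash
equilibria can be found in polynomial time.
\item Suppose that the dimension is unrestricted, and that we only ask for an
approximation of the distribution of actions given types. Then the quantum and
the classical problem are polynomial-time equivalent (Theorem~\ref{thm:equiv}).
Both are at least as hard as Sink-of-Verifiable-Line (Theorem~\ref{thm:svl}).
Unless quantum computers can solve that problem efficiently, they cannot sample
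the outcome of a quantum equilibrium efficiently.
\end{enumerate}

The main new tool is Theorem~\ref{thm:round}, which rounds quantum equilibria
of suitable games to classical random variables. Cooperative games can be
protected against entanglement by consistency tests \cite{KKMTV}, but these
constrain only strategies of high value. We must control all equilibria,
including the bad ones. In our games each player estimates the other's
estimates. As in the classical theory of iterated expectations and agreement
\cite{Samet,Aaronson}, this makes certain quantities nearly common knowledge.
Two entangled players can agree on observables that do not commute, so we also
make the players apply a dephasing map to their own estimates.

The second ingredient removes the discretization obstacle. The entropy argument
of \cite{Fixed} uses several time scales, and a game of polynomial size affords
only logarithmically many. We use the same scales repeatedly, each time
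conditioning on the randomness already found.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} contains the definitions. Section~\ref{sec:round} proves
the rounding theorem, and the arguments after it are classical.
Section~\ref{sec:circuits} extends the theorem to Boolean circuits.
Sections~\ref{sec:ppad} and~\ref{sec:any} treat polynomial and arbitrary
dimension, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prel}

\subsection{Games and equilibria}

We use the model of \cite{AFRSW}. A game $G$ has finite sets of types $T_i$ and
actions $A_i$, a prior $P(\tv)$ under which every type has positive
probability, and payoffs $v_i(\tv,\av)\in[0,1]$. Its size $|G|$ is the bit
length of the rational tables of $P$ and the $v_i$.

\begin{definition}[Approximate equilibria]
A quantum solution consists of a state $\rho$ on a tensor product of
finite-dimensional spaces, one for each player, and a POVM
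$(M^{t_i}_{a_i})_{a_i}$ for each type $t_i$. Its \emph{outcome} is
$Q(\av\mid\tv)=\Tr\rho\bigotimes_iM^{t_i}_{a_i}$. It is an
\emph{$\eps$-quantum correlated equilibrium} if no player, conditioned on any
of her types, gains more than $\eps$ by changing her POVM. An
\emph{$\eps$-correlated equilibrium} is the special case of classical advice,
in which all these matrices are diagonal. The respective sets of outcomes are
$\QUEQ_\eps(G)\supset\CORREQ_\eps(G)$.
\end{definition}

\begin{remark}\label{rem:lp}\normalfont
Belief-invariant equilibria are described by a standard linear program in $Q$.
For each player $i$, true type $t_i$, report $r_i$ and recommendation $a_i$,
introduce a variable that is at least
$\sum_{\tv_{-i},\av_{-i}}P(\tv_{-i}\mid t_i)Q(\av\mid r_i\tv_{-i})
v_i(\tv,b_i\av_{-i})$ for every action $b_i$. Require the sum of these
variables over $a_i$ to be at most the honest payoff of $t_i$, and add the
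non-signalling equations for each player.
\end{remark}

We write $\clip(x)=\min\{1,\max\{0,x\}\}$. A pair $(U,U')$ of finitely
supported random variables is \emph{exchangeable} if it has the same law as
$(U',U)$. It is then one step of a stationary reversible Markov chain.

\subsection{Conditional expectations between two players}

Fix a bipartite state $\rho$. Compressing all operators to the supports of the
marginals $\rho_1,\rho_2$ changes neither outcomes nor incentives, so we assume
that both marginals are invertible. Put
\[
 \ip AB=\operatorname{Re}\Tr\rho A^*B,\qquad \|A\|=\ip AA^{1/2}.
\]
We have $\|AB\|\le\|A\|_{\rm op}\|B\|$. An \emph{observable} of a player is a
Hermitian operator on her space. Let $\Pi_i$ be the orthogonal projection onto
the observables of player $i$; this is the minimum mean-square estimator of
\cite{Personick}. For an observable $B$ of player 2, the operator $L=\Pi_1B$
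solves $\rho_1L+L\rho_1=2\Tr_2\rho(I\ox B)$, so
\[
 \Pi_1B=2\int_0^\infty e^{-x\rho_1}\,\Tr_2[\rho(I\ox B)]\,e^{-x\rho_1}\,dx .
\]
Hence $\Pi_1$ is positive and unital on the observables of player 2, and
symmetrically for $\Pi_2$. On the observables of player 1, the map
$\cT=\Pi_1\Pi_2$ is therefore positive, unital, self-adjoint and a contraction
for $\|\cdot\|$. Positive unital maps also contract the operator norm of
observables.

Let $E=(E_u)$ be a POVM of one player, $\varphi$ a real function of its result,
and $Z$ an observable of the other player. We write
\[
 E(\varphi)=\sum_u\varphi(u)E_u,\qquad
 \|\varphi-Z\|_E^2=\sum_u\Tr\rho\,[E_u\ox(\varphi(u)-Z)^2].
\]
The latter is a seminorm of the pair $(\varphi,Z)$. Expanding the square gives
\begin{equation}\label{eq:var}
 \|\varphi-Z\|_E^2=\Var_E(\varphi)+\|E(\varphi)-Z\|^2,\qquad
 \Var_E(\varphi):=\Tr\rho\,[E(\varphi^2)-E(\varphi)^2]\ge0 .
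\end{equation}
If $f$ is $\Lambda$-Lipschitz and the observables $A,Z$ belong to different
players, then diagonalizing shows that
\begin{equation}\label{eq:lip}
 \|f(A)-f(Z)\|\le\Lambda\|A-Z\|,\qquad
 \|f(\varphi)-f(Z)\|_E\le\Lambda\|\varphi-Z\|_E .
\end{equation}

\section{Rounding quantum equilibria}\label{sec:round}

The classical object that we extract is a reversible version of the approximate
fixed sets of \cite{Fixed}.

\begin{definition}[Balanced pair]
An exchangeable pair $(U,U')$ in $[0,1]^d$ is \emph{$\delta$-balanced} for a
map $\Phi\colon[0,1]^d\to[0,1]^d$ if
$\EE\bigl|U_i-\EE[\Phi_i(U')\mid U]\bigr|\le\delta$ for all $i$.
\end{definition}

\begin{definition}[Expression]
An expression of depth $0$ is one of the variables $y_1,\dots,y_d$. An
expression of depth $k+1$ has the form $\sum_jw_jf_j(e_j)$, where $w$ is a
probability vector, the $e_j$ are expressions of depth $k$, and the
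$f_j\colon[0,1]\to[0,1]$ are efficiently computable Lipschitz functions. Its
size is the number of its subexpressions.
\end{definition}

By functional calculus, an expression can be evaluated at any tuple of
observables between $0$ and $I$, commuting or not. Identity functions let us
pad the depth. After an affine rescaling of intermediate values, any clipped
formula of bounded depth made of linear combinations and univariate Lipschitz
functions is an expression. This includes the products $A\circ B=(AB+BA)/2$ and
$BAB$, since
\begin{equation}\label{eq:jordan}
 A\circ B=\tfrac14\bigl((A+B)^2-(A-B)^2\bigr),\qquad
 BAB=2B\circ(B\circ A)-B^2\circ A .
\end{equation}

\begin{theorem}[Rounding]\label{thm:round}
Let $\Phi\colon[0,1]^d\to[0,1]^d$ be given by expressions of a fixed depth, and
let $s$ bound their total size, their Lipschitz constants and $1/\delta$. In
time polynomial in $s$ one can construct a two-player game $G$, with actions in
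$[0,1]$ and $d$ designated types of player 1, with the following property. For
every $(1/|G|)$-quantum correlated equilibrium, of any local dimension $D$,
there is a $\delta$-balanced pair $(U,U')$ for $\Phi$ such that:
\begin{enumerate}
\item[(i)] $\EE U_i$ is within $\delta$ of the mean action of the $i$-th
designated type;
\item[(ii)] $U$ is supported on a list of at most $3D^4$ points. If the
equilibrium is given by rational matrices, the list can be computed in
polynomial time.
\end{enumerate}
\end{theorem}

The proof takes the rest of this section. It uses an integer $q$ and small
numbers $\kappa,\gamma$, chosen in this order, with $q,1/\kappa,1/\gamma$
polynomial in $s$. The notation $O^*(\cdot)$ hides a polynomial in $s$ that is
independent of $q,\kappa,\gamma$ and $D$.

\subsection{The game}

The two players' types are independent and uniform. The actions are
$0,1/J,\dots,1$, where $J=\lceil3/\gamma^2\rceil$. Each type $g$ has a
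\emph{rule} $\sum_jw_jf_j(h_j)$, in which the $h_j$ are types of the opponent.
Suppose that the opponent has $N$ types. If $g$ plays $a$, and the opponent has
type $h$ and plays $b$, then $g$ receives
\[
 2aN\sum_{j:h_j=h}w_jf_j(b)-a^2 .
\]
We round these payoffs to within $1/J^2$ and map them into $[0,1]$ by
$v\mapsto(v+2)/(2N+4)$.

To specify the rules, let $L_j=(1+y_j^2)^{-1/2}$ and $K_j=y_jL_j$, so that
$K_j^2+L_j^2=1$. Define
\[
 \cD_j(A)=K_jAK_j+L_jAL_j,\qquad \cD=\frac1d\sum_j\cD_j,\qquad
 x_i=(1-\kappa)\cD(y_i)+\kappa\Phi_i(y).
\]
On observables between $0$ and $I$, the value of $x_i$ is again between $0$ and
$I$. By \eqref{eq:jordan} we can write $x_i$ as an expression of bounded even
depth, with size and Lipschitz constants $O^*(1)$.

The variables $y_i$ are the designated types of player 1. Every other
subexpression of the $x_i$ is a type whose rule is its defining formula. It
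belongs to player 1 if its depth is even, and to player 2 otherwise. Finally,
player 2 has types $y_1',\dots,y_d'$, and
\[
 \text{the rule of $y_i'$ is }(1-\gamma)y_i+\gamma x_i,\qquad
 \text{the rule of $y_i$ is }y_i' .
\]

\paragraph{An example.}
If $\rho$ is maximally entangled, then $\Pi_2A$ is the transpose of $A$, and
$\cT$ is the identity. The players can agree perfectly on every observable, so
agreement alone cannot force commutation. This is the task of $\cD$, which
fixes $y_i$ when the variables commute and shortens it otherwise.

\subsection{Agreement and commutation}

Fix a $(1/|G|)$-quantum correlated equilibrium. For a type $g$ of player $i$,
let $X_g=\sum_aaM^g_a$, let $\Var_g=\Var_{M^g}(a)$, and let
$B_g=\sum_jw_jM^{h_j}(f_j)$. Before rounding and rescaling, the expected payoff
of $g$ is
\[
 2\ip{X_g}{B_g}-\|X_g\|^2-\Var_g=\|\Pi_iB_g\|^2-\|X_g-\Pi_iB_g\|^2-\Var_g .
\]
Since $0\le\Pi_iB_g\le I$, the player can measure $\Pi_iB_g$ and play the
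nearest action. This earns at least $\|\Pi_iB_g\|^2-1/J^2$. As $|G|\ge NJ^2$,
no deviation gains more than $8/J^2$ in these units. Therefore
\begin{equation}\label{eq:best}
 \|X_g-\Pi_iB_g\|^2+\Var_g\le9/J^2\le\gamma^4 .
\end{equation}

Let $Y_i,Y_i',X_i$ be the observables $X_g$ of the types $y_i,y_i',x_i$. From
now on $K_j,L_j,\cD$ are evaluated at $Y=(Y_1,\dots,Y_d)$, and $Z_i=\Phi_i(Y)$.
Set
\[
 \eta=5\sqrt\gamma,\qquad \cR=\gamma\sum_{k\ge0}(1-\gamma)^k\cT^{k+1}.
\]
Like $\cT$, the map $\cR$ is a positive unital self-adjoint contraction.

\begin{lemma}[Agreement]\label{lem:agree}
For every $i$ we have $\|Y_i-\cR X_i\|\le2\gamma$ and $\|Y_i-Y_i'\|\le\eta$.
Moreover, $\|Z_i-\Phi_i(Y')\|$ and $\|X_i-(1-\kappa)\cD Y_i-\kappa Z_i\|$ are
$O^*(\eta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:best}, both $\|Y_i-\Pi_1Y_i'\|$ and
$\|Y_i'-\Pi_2((1-\gamma)Y_i+\gamma X_i)\|$ are at most $\gamma^2$. Hence
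$(1-(1-\gamma)\cT)Y_i$ is within $2\gamma^2$ of $\gamma\cT X_i$. The inverse of
$1-(1-\gamma)\cT$ has norm at most $1/\gamma$, which gives the first bound.

The same two inequalities give $\|Y_i'-\Pi_2Y_i\|\le2\gamma$ and
$\|Y_i\|\le\|\Pi_2Y_i\|+3\gamma$. Thus
$\|Y_i-\Pi_2Y_i\|^2=\|Y_i\|^2-\|\Pi_2Y_i\|^2\le6\gamma$, and the second bound
follows.

Let $\Lambda\ge1$ bound the Lipschitz constants. By \eqref{eq:lip} and
induction, $\|e(Y)-e(Y')\|\le\Lambda^k\eta$ for each of our expressions $e$ of
depth $k$. This gives the third bound.

For a type $g$ that is a subexpression, let $W_g$ be its value at its owner's
tuple ($Y$ or $Y'$), and $\overline W_g$ its value at the other tuple. Put
$\theta_g=\|a-\overline W_g\|_{M^g}$. At depth $0$, \eqref{eq:var} and
\eqref{eq:best} give $\theta_g\le\gamma^2+\eta$. At depth $k>0$, \eqref{eq:var}
and \eqref{eq:lip} give $\|B_g-W_g\|\le\Lambda\max_j\theta_{h_j}$. The owner's
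projection fixes $W_g$, so \eqref{eq:best} yields
\[
 \|X_g-W_g\|\le\gamma^2+\Lambda\max_j\theta_{h_j},\qquad
 \theta_g\le\gamma^2+\|X_g-W_g\|+\Lambda^k\eta .
\]
The depth is bounded, so these quantities are $O^*(\eta)$. Take $g=x_i$.
\end{proof}

Let $K_j',L_j'$ be the corresponding functions of $Y_j'$. By \eqref{eq:lip}
they are within $\eta$ of $K_j,L_j$. Let $A,B$ be observables of player 1 of
operator norm at most $1$. In $\Tr\rho AK_jBK_j$ we can replace the last factor
by $K_j'$, commute it to the front, and replace it by $K_j$ again, at a total
cost of $2\eta$. Doing the same for $L_j$, we obtain
\begin{equation}\label{eq:sym}
 |\ip A{\cD_jB}-\ip{\cD_jA}B|\le4\eta .
\end{equation}
We take $\gamma$ so small that $\eta$ and the $O^*(\eta)$ terms of
Lemma~\ref{lem:agree} are at most $\kappa$.

\begin{lemma}[Commutation]\label{lem:comm}
For all $i,j$ we have $\|[Y_i,Y_j]\|=O(\sqrt{d\kappa})$.
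\end{lemma}

\begin{proof}
Lemma~\ref{lem:agree} gives
$\|Y_i\|\le\|X_i\|+2\gamma\le\|\cD Y_i\|+O(\kappa)$. By convexity,
\[
 \|Y_i\|^2\le\frac1d\sum_j\|\cD_jY_i\|^2+O(\kappa).
\]
Put $C_j=[Y_i,Y_j]$ and $\Delta_j=L_jY_iK_j-K_jY_iL_j=L_jC_jL_j$. Since $K_j$
and $L_j$ commute and $K_j^2+L_j^2=I$, expanding the products gives
\[
 \cD_j(Y_i^2)=(\cD_jY_i)^2+\Delta_j^*\Delta_j .
\]
By \eqref{eq:sym} with $A=I$, it follows that
$\|\cD_jY_i\|^2+\|\Delta_j\|^2\le\|Y_i\|^2+4\eta$. Hence
$\sum_j\|\Delta_j\|^2=O(d\kappa)$. Finally, the inverses of $L_j$ and $L_j'$
have operator norm at most $\sqrt2$, and $L_j'$ commutes with $C_j$. So
\[
 \|C_j\|\le\sqrt2\,\|C_jL_j'\|\le\sqrt2\,(\|C_jL_j\|+2\eta)
 \le2\|\Delta_j\|+3\eta .\qedhere
\]
\end{proof}

\subsection{A joint measurement}

For a POVM $E$ of player 1 with results $u\in[0,1]^d$, define its \emph{loss}
as $\sum_i\|u_i-Y_i'\|_E^2$.

\begin{lemma}\label{lem:joint}
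There is such a POVM with at most $3D^4$ results and loss
$\zeta^2=O^*(1/q+q^2\kappa+q^4\gamma)$. If the equilibrium is given by rational
matrices, its results can be listed in polynomial time.
\end{lemma}

\begin{proof}
We apply phase estimation to $Y_1,\dots,Y_d$ in turn. Step $i$ has the Kraus
operators $F_{i,r}=\phi_r(Y_i)$, $0\le r<q$, where
$\phi_r(y)=\frac1q\sum_{t=0}^{q-1}e^{\ii t(y-2\pi r/q)}$. It reports the point
$u(r)$ of $[0,1]$ that is closest to $2\pi r/q$ modulo $2\pi$, rounded to a
multiple of $1/q$. If $y\in[0,1]$ has circular distance $\theta$ from
$2\pi r/q$, then $|\phi_r(y)|\le\pi/(q\theta)$ and $|u(r)-y|\le2\theta+1/q$.
Since $\sum_r|\phi_r(y)|^2=1$, we get
\[
 \sum_r|\phi_r(y)|^2(u(r)-y)^2=O(1/q).
\]

When its result is ignored, step $j$ applies $e^{\ii tY_j}$ for a uniformly
random $t\in\{0,\dots,q-1\}$. So the $i$-th term of the loss is at most
$O(1/q)+2\max_V\|(Y_i-Y_i')V\|^2$, where $V$ ranges over products of at most
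$d$ factors $e^{\ii tY_j}$ with real $t\in[0,q]$.

Move the factors of $V$ to player 2, one at a time from the right. This gives a
unitary $V'$ of player 2 with $\|V-V'\|\le dq\eta$. Consequently
$\|[Y_i,Y_j]V\|\le\|[Y_i,Y_j]\|+2dq\eta$ for all such $V$. We expand $[Y_i,V]$
by the product rule and the identity
\[
 [Y_i,e^{\ii tY_j}]=\ii\int_0^te^{\ii(t-x)Y_j}[Y_i,Y_j]e^{\ii xY_j}\,dx .
\]
With Lemma~\ref{lem:comm}, this gives
\[
 \|(Y_i-Y_i')V\|\le\eta+\|[Y_i,V]\|
 \le\eta+dq\bigl(O(\sqrt{d\kappa})+2dq\eta\bigr),
\]
which proves the bound on the loss.

It remains to prune the $q^d$ results. For a history $r_1\dots r_i$, let
$F=F_{i,r_i}\cdots F_{1,r_1}$, and define its \emph{data} as
\[
 F^*F,\qquad F\rho F^*,\qquad
 \sum_{j\le i}\Tr F\rho F^*\,[I\ox(u(r_j)-Y_j')^2].
\]
The data lie in a real space of dimension at most $3D^4$. The sum of the data
over the $q$ extensions of a history is a linear function of its data, the same
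function for all histories of that length. So if a nonnegative combination of
some histories has the same total data as all histories of length $i$, their
extensions have this property at length $i+1$. By Carath\'eodory's theorem we
can keep at most $3D^4$ histories after each step. At the end, the weighted
operators $F^*F$ form a POVM with the original loss.

For the algorithm, first replace each isometry $(F_{i,r})_r$ by a rational
isometry within $1/q$ of it, by rounding a decomposition into two-level
rotations. This changes the loss by $O(d^2/q)$. The total data at each length
are then rational and efficiently computable. Each pruning step finds a basic
feasible solution of a linear system with this total as its right-hand side, so
all bit lengths stay polynomial.
\end{proof}

\subsection{The balanced pair}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Consider the positive unital map
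\[
 \cS=\kappa\sum_{k\ge0}(1-\kappa)^k\,\cR(\cD\cR)^k .
\]
Let $A,B$ be observables of player 1 of operator norm at most $1$. Each word
$\cR(\cD\cR)^k$ is a palindrome, so \eqref{eq:sym} gives
\begin{equation}\label{eq:Ssym}
 |\ip A{\cS B}-\ip{\cS A}B|\le4\eta/\kappa .
\end{equation}
By Lemma~\ref{lem:agree} and \eqref{eq:sym},
$\ip A{Y_i}=(1-\kappa)\ip{\cD\cR A}{Y_i}+\kappa\ip{\cR A}{Z_i}+O^*(\eta)$.
Iterating, we obtain
\begin{equation}\label{eq:Sfix}
 \ip A{Y_i}=\ip{\cS A}{Z_i}+O^*(\eta/\kappa).
\end{equation}

Take the POVM $E$ of Lemma~\ref{lem:joint} and set
\[
 \Pr[U=u,\ U'=u']=\tfrac12\bigl(\ip{E_u}{\cS E_{u'}}+\ip{\cS E_u}{E_{u'}}\bigr).
\]
These numbers are symmetric and sum to $1$. They are also nonnegative. Indeed,
$\cS E_{u'}=\Pi_1B$ for an observable $B\ge0$ of player 2, and
$\ip{E_u}{\Pi_1B}=\Tr\rho(E_u\ox B)\ge0$.

Induction on the depth, using \eqref{eq:lip}, gives
$\|\Phi_i(u)-\Phi_i(Y')\|_E=O^*(\zeta)$. By \eqref{eq:var} and
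Lemma~\ref{lem:agree}, $\|E(\Phi_i)-Z_i\|=O^*(\zeta+\eta)$. Write $\approx$ for
equality up to $O^*(\zeta+\eta/\kappa)$. For every function $\varphi$ with
$|\varphi|\le1$,
\begin{align*}
 \EE\,\varphi(U)\Phi_i(U')
 &\approx\ip{\cS E(\varphi)}{E(\Phi_i)}
  \approx\ip{\cS E(\varphi)}{Z_i}
  \approx\ip{E(\varphi)}{Y_i}\\
 &\approx\ip{E(\varphi)}{Y_i'}
  \approx\sum_u\varphi(u)\,u_i\Tr\rho E_u
  \approx\EE\,\varphi(U)U_i .
\end{align*}
The first and last steps use \eqref{eq:Ssym}, and the third uses
\eqref{eq:Sfix}. The fifth is the Cauchy--Schwarz inequality together with
$\|u_i-Y_i'\|_E\le\zeta$.

Choose $q$, then $\kappa$, then $\gamma$, so that the total error is at most
$\delta$. Taking for $\varphi$ the sign of $U_i-\EE[\Phi_i(U')\mid U]$ shows
that the pair is $\delta$-balanced. Taking $\varphi=1$ gives (i), and (ii) is
part of Lemma~\ref{lem:joint}.
\end{proof}

\section{From expressions to Boolean circuits}\label{sec:circuits}

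We now replace $\Phi$ by an arbitrary circuit, with no assumption on depth or
continuity.

\begin{definition}[Self-consistent forecast]
Let $C\colon\{0,1/k,\dots,1\}^n\to\{0,1\}^n$ be a Boolean circuit, whose size
we count as at least $nk$. A \emph{self-consistent forecast} for $C$ is an
exchangeable pair $(W,W')$ of inputs such that the error
$e(W)=\|W-\EE[C(W')\mid W]\|_\infty$ has mean at most $2/k$.
\end{definition}

\begin{theorem}\label{thm:circuit}
Given $C$ of size $s$, one can construct in polynomial time a two-player game
$G$ with $n$ designated types and the following property. For every
$(1/|G|)$-quantum correlated equilibrium, of any local dimension $D$, there is
a self-consistent forecast $(W,W')$ such that:
\begin{enumerate}
\item[(i)] $\EE\,C_i(W)$ is within $1/k$ of the mean action of the $i$-th
designated type;
\item[(ii)] $W$ is supported on a list of $s^{O(1)}D^4$ points, computable in
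polynomial time if the equilibrium is given by rational matrices.
\end{enumerate}
\end{theorem}

We average over shifted roundings, as in \cite{DGP}. To keep errors from
growing exponentially with the depth, we use a counting argument in the spirit
of the critical path theorem \cite{KM}.

\begin{proof}
After a polynomial increase of $s$, the circuit has gates $1,\dots,s$ in
topological order. Each is a NAND gate or an input gate that tests $w_i\ge b/k$
for some $i$ and some $1\le b\le k$. For $0\le j<R$ and $y\in[0,1]^n$, put
$w^j(y)_i=\lfloor ky_i+j/R\rfloor/k$. Then $w^j(y)_i\ge b/k$ exactly when
$y_i\ge\theta_{b,j}:=(b-j/R)/k$. Let
\[
 \nu=\frac1{3kR},\qquad\lambda=\frac1{16s},\qquad
 \sigma(v)=\clip\Bigl(\frac12+\frac{v-1/2}{2\lambda}\Bigr).
\]
The map $\Phi$ acts on the $d=n+Rs$ coordinates $y_i$ and $v_{j,g}$ by
\begin{align*}
 v_{j,g}&\mapsto\clip\bigl(\tfrac12+(y_i-\theta_{b,j})/(2\nu)\bigr)
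   &&\text{if $g$ tests $w_i\ge b/k$},\\
 v_{j,g}&\mapsto\clip\bigl(2-\sigma(v_{j,g'})-\sigma(v_{j,g''})\bigr)
   &&\text{if $g$ is the NAND of $g',g''$},\\
 y_i&\mapsto(1-\beta)y_i+\beta z_i,
   &&z_i=\tfrac1R\textstyle\sum_j\sigma(v_{j,\mathrm{out}(i)}),
\end{align*}
where $\mathrm{out}(i)$ is the $i$-th output gate. Apply
Theorem~\ref{thm:round}, designating only the types $y_i$. Let $(U,U')$ be the
resulting $\delta$-balanced pair, and let $y,y'$ be its $y$-coordinates. By
exchangeability,
\begin{equation}\label{eq:slow}
 \EE(y_i-y_i')^2=2\,\EE\,y_i\bigl(y_i-\EE[y_i'\mid U]\bigr)\le2(\beta+\delta).
\end{equation}

Call a value of $(U,U')$ \emph{$j$-faulty} if one of the following holds:
\begin{itemize}
\item some $y_i$ or $y_i'$ is within $\nu$ of some $\theta_{b,j}$;
\item $\|y-y'\|_\infty>\nu$;
\item at $U$ or at $U'$, some balance equation has an error larger than
$\lambda$.
\end{itemize}
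This event is symmetric. Outside it, $w^j(y)=w^j(y')$. A number is within $\nu$
of at most one threshold, so the probabilities $\phi_j$ of these events have
average
\[
 \phi\le2n/R+2n(\beta+\delta)/\nu^2+2d\delta/\lambda .
\]

Fix $j$. Let $B_0=\emptyset$ and
\[
 B_g=B_{g-1}\cup\bigl\{u:\Pr[\text{faulty or }U'\in B_{g-1}\mid U=u]
 \ge\tfrac12-2\lambda\bigr\}.
\]
We claim that outside $B_g$ the number $\sigma(v_{j,g})$ is the true value of
gate $g$ on the input $w^j(y)$. Let $u\notin B_g$. By induction, with
conditional probability greater than $\frac12+2\lambda$, the coordinate $(j,g)$
of $\Phi(U')$ equals this true value. The equations at $u$ have error at most
$\lambda$, since some pair containing $u$ is not faulty. So $v_{j,g}$ is within
$\frac12-\lambda$ of the true value, and the claim follows.

To bound the mass of $B_s$, put
\[
 p_g=\Pr[U\notin B_g,\text{ and (faulty or }U'\in B_g)],\qquad
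 \alpha_g=\Pr[U\in B_g\setminus B_{g-1}].
\]
Then $p_0=\phi_j$. Passing from $p_{g-1}$ to $p_g$ removes mass at least
$(\frac12-2\lambda)\alpha_g$, and in particular $\alpha_g\le4p_{g-1}$. It adds
the non-faulty pairs with $U\notin B_g$ and $U'\in B_g\setminus B_{g-1}$. By
exchangeability, these have mass at most $(\frac12+2\lambda)\alpha_g$. Hence
\[
 p_g\le p_{g-1}+4\lambda\alpha_g\le(1+1/s)\,p_{g-1},
\]
and $\Pr[U\in B_s]\le11s\phi_j$. So $z_i$ differs from
$\frac1R\sum_jC_i(w^j(y))$ by at most $11s\phi$ in mean.

Starting from $U$, run the Markov chain of $(U,U')$ for $t\ge1$ steps with
probability $\beta(1-\beta)^{t-1}$, reaching $U''$. The pair $(U,U'')$ is
exchangeable. Iterating the equation for $y_i$ gives
$\EE|y_i-\EE[z_i(U'')\mid U]|\le\delta/\beta$. Let $W=w^j(y)$ and
$W'=w^{j'}(y'')$, with $j,j'$ independent and uniform. Then
\[
 \EE\,\bigl\|y-\EE[C(W')\mid U,j]\bigr\|_\infty\le n(\delta/\beta+11s\phi).
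\]
Choose $R$, $1/\beta$ and $1/\delta$, in this order and polynomial in $s$, so
that the right-hand side is at most $1/k-\delta$. Since
$\|W-y\|_\infty\le1/k$, Jensen's inequality shows that $(W,W')$ is a
self-consistent forecast. Statements (i) and (ii) follow from those of
Theorem~\ref{thm:round}.
\end{proof}

Two of our circuits use hashing. For a prime $p$, an element $u\in\FF_p$ and a
bit string $L$, let $\hash_u(L)=\sum_iL_iu^i\in\FF_p$. Two distinct strings of
length $l$ collide for at most $l$ values of $u$.

\section{Advice of polynomial dimension}\label{sec:ppad}

\begin{theorem}\label{thm:ppad}
For every constant $c\ge0$, the following problem is PPAD-complete. Given a
two-player game $G$, output rational matrices that form a $(1/|G|)$-quantum
correlated equilibrium with local dimensions at most $|G|^c$.
\end{theorem}

For the upper bound, a Nash equilibrium is a solution of dimension one. It is
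an equilibrium of the polymatrix game whose players are the types, so our
problem reduces to a problem in PPAD \cite{DGP}. For hardness we start from the
following fact.

\begin{fact}\label{fact:brouwer}
It is PPAD-hard to find $y$ with $\|f(y)-y\|_\infty\le1/4$, for explicitly
given piecewise linear maps $f\colon[0,1]^m\to[0,1]^m$ that are $4$-Lipschitz
in $\|\cdot\|_\infty$.
\end{fact}

\begin{proof}
The problem \textsc{Pure-Circuit} is PPAD-complete \cite{DFHM}. It asks for
values in $\{0,1,\bot\}$ at $m$ nodes, each of which is the output of exactly
one gate. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some
input is $1$. A PURIFY gate has one input and two outputs. At least one output
must be a bit, and both must equal the input if the input is a bit.

Represent NOR by $\clip(\frac32-2\max\{y_u,y_v\})$, and the outputs of PURIFY
by $\clip(4y_u-1)$ and $\clip(4y_u-2)$. Read $[0,\frac14]$ as $0$,
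$[\frac34,1]$ as $1$, and the rest as $\bot$. Then
$\|f(y)-y\|_\infty\le\frac14$ implies that all gates are satisfied.
\end{proof}

We call such a point $y$ a \emph{solution} of $f$.

\subsection{Avoiding solutions costs entropy}

The next lemma is a variant of the entropy argument of \cite{Fixed}. We need
scales with a constant ratio, and a bound on the entropy of a label that a
circuit can compute. Let $B=10^8$, and let $\gamma_r=B^{-t-r}$ for
$1\le r\le t$. Entropies are in nats.

\begin{lemma}\label{lem:entropy}
Let $\omega_0,\omega_1,\dots$ be a finite stationary reversible Markov chain
with transition operator $\mathsf P$, and let $\comp(\omega)$ be the connected
component of $\omega$. Let $y^1,\dots,y^t$ map the states to points of
$[0,1]^m$ that are not solutions of $f$, and suppose that
\begin{equation}\label{eq:filter}
 \EE\,\bigl\|y^r-\mathsf P\bigl((1-\gamma_r)y^r+\gamma_rf(y^r)\bigr)
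 \bigr\|_\infty\le\gamma_r/200\qquad(1\le r\le t).
\end{equation}
Let $L$ be a function of the state such that, on each level set of $L$, every
coordinate of every $y^r$ varies by at most $1/200$. Then
$H(L(\omega_0)\mid\comp(\omega_0))\ge10^{-6}t$.
\end{lemma}

\begin{proof}
Let $p_k(\omega)$ be the law of $L(\omega_k)$ given $\omega_0=\omega$, and let
$h(k)=H(L(\omega_k)\mid\omega_0)$. Then
$0\le h(k)\le H(L(\omega_0)\mid\comp(\omega_0))$. By the Markov property,
\[
 h(k+j)-h(k)=\EE\,\mathrm{KL}\bigl(p_k(\omega_j)\,\|\,p_{k+j}(\omega_0)\bigr)
 \ge0 .
\]
The $t$ intervals $[10^{-4}/\gamma_r,10^4/\gamma_r]$ have disjoint interiors.
So it suffices to show that $h$ grows by more than $10^{-6}$ on each of them.
Suppose that this fails on one interval $[a,b]$, and drop the index $r$.

Let $S$ be independent of the chain, with $\Pr[S=k]=\gamma(1-\gamma)^{k-1}$ for
$k\ge1$. Put $\nu(\omega)=\EE_S\,p_S(\omega)$. By Pinsker's inequality,
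$\EE\TV(p_k(\omega_j),p_{k+j}(\omega_0))\le10^{-3}$ whenever
$a\le k\le k+j\le b$. Also $\Pr[S\notin[a,b/2]]\le3\cdot10^{-4}$. Therefore
\[
 \EE\TV\bigl(\nu(\omega_j),\mathsf P^j\nu(\omega_0)\bigr)\le0.0013
 \qquad(j\le b/2).
\]

Write any $i\le b$ as $j+j'$, with $j,j'\le b/2$ and $|j-j'|\le1$. Apply this
bound starting from $\omega_j$, both backwards and forwards in time. It
compares $\nu(\omega_0)$ with $\mathsf P^j\nu(\omega_j)$, and $\nu(\omega_i)$
with $\mathsf P^{j'}\nu(\omega_j)$. The two laws at $\omega_j$ are within
$\TV(S,S+1)=\gamma$ of each other. As $\Pr[S>b]\le10^{-4}$, we obtain
$\EE\TV(\nu(\omega_0),\nu(\omega_S))\le0.003$.

Iterating \eqref{eq:filter}, we find that $y(\omega_0)$ is within $1/200$ of
$\EE[f(y(\omega_S))\mid\omega_0]$ in mean. Moreover, $f(y)$ is within $4/200$
of some function $g(L)\in[0,1]^m$. Thus $y(\omega)$ is within $5/200$ of
$\int g\,d\nu(\omega)$ in mean, and
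$\EE\|y(\omega_0)-y(\omega_S)\|_\infty\le0.053$. It follows that
\[
 \EE\|y-f(y)\|_\infty\le0.005+4\cdot0.053<1/4 ,
\]
so some value of $y$ is a solution. This is a contradiction.
\end{proof}

\subsection{Using the same scales repeatedly}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
Let $f$ be as in Fact~\ref{fact:brouwer}. Let $\ell\ge2$ be a constant, to be
chosen in terms of $c$. Let $t$ be the least integer with
$K:=B^t\ge m^{2\ell}$, and put $q=4\ell mt$. We may assume that $m$ is large in
terms of $\ell$. In particular $q\le m^2$, so there are at most $K$ words $\pi$
of length less than $\ell$ over $\{0,\dots,q-1\}$.

\emph{The circuit.} Take $k=K^4$ and a prime $p\in[K^5,2K^5]$. For each such
word $\pi$, the circuit computes from its input $w$ a label $L_\pi$ and points
$y^{\pi,1},\dots,y^{\pi,t}\in[0,1]^m$. Put
$x^{\pi,r}=(1-\gamma_r)y^{\pi,r}+\gamma_rf(y^{\pi,r})$. The empty word has the
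empty label, and
\[
 L_{\pi j}=\Bigl(L_\pi,\ \bigl(\lfloor200\,y^{\pi,r}_i+j/q\rfloor\bigr)_{r,i}\Bigr).
\]
For each word, the label is a bit string of a fixed length at most $K$.

For all $\pi$ and all $u,b\in\FF_p$, the circuit outputs the indicator of
$\hash_u(L_\pi)=b$. It also outputs the products of this indicator with the
binary digits of each $x^{\pi,r}_i$, truncated at accuracy $K^{-4}$.

It remains to define $y^{\pi,r}$ from $w$ and $L_\pi$. Recall that the
coordinates of $w$ are indexed like the outputs. Let $\mathrm{Den}$ be the
average over $u$ of the coordinate for the indicator
$(\pi,u,\hash_u(L_\pi))$. Let $\mathrm{Num}$ be the same average of the
coordinates for the digits of $x^{\pi,r}_i$, summed with their binary weights.
We set $y^{\pi,r}_i=\clip(\mathrm{Num}/\mathrm{Den})$, to accuracy $K^{-4}$,
and $y^{\pi,r}_i=0$ if $\mathrm{Den}=0$.

The circuit has size $K^{O(1)}$, with an absolute exponent. Apply
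Theorem~\ref{thm:circuit}. From an equilibrium of dimension at most $|G|^c$ we
compute a list $\Omega$ that supports a self-consistent forecast $(W,W')$. We
have $|\Omega|\le K^{c'}$, where $c'$ depends on $c$ but not on $\ell$. The
reduction tests all points $y^{\pi,r}(w)$ with $w\in\Omega$. Assume for a
contradiction that none of them is a solution.

\emph{The conditioned chains.} Let $\chi_\pi$ be the indicator of
$L_\pi(W)=L_\pi(W')$. Distinct labels collide for a fraction at most $K^{-4}$
of the $u$. Hence, up to errors $O(e(W)+K^{-4})$,
\[
 \mathrm{Den}=\EE[\chi_\pi\mid W],\qquad
 \mathrm{Num}=\EE[\chi_\pi\,x^{\pi,r}_i(W')\mid W].
\]
So some $y\in[0,1]$ has $|\mathrm{Den}\cdot y-\mathrm{Num}|=O(e(W)+K^{-4})$.
The clipped ratio minimizes this quantity over $[0,1]$, and therefore
\begin{equation}\label{eq:cond}
 \EE\,\Bigl\|\EE\bigl[\chi_\pi\cdot\bigl(y^{\pi,r}(W)-x^{\pi,r}(W')\bigr)
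 \bigm|W\bigr]\Bigr\|_\infty=O(K^{-4}).
\end{equation}

Let $\mu_\pi$ be the law of $(W,W')$ conditioned on $\chi_\pi=1$. It is
exchangeable. Suppose that $\Pr[\chi_\pi=1]\ge\frac12$. Since
$\gamma_r\ge K^{-2}$, the bound \eqref{eq:cond} shows that the chain of
$\mu_\pi$ satisfies \eqref{eq:filter}. Since $\gamma_r\le1/K$, the computation
\eqref{eq:slow} shows that each coordinate of each $y^{\pi,r}$ changes by at
most $2/\sqrt K$ in mean under $\mu_\pi$.

For numbers $y,y'$, the fraction of $j$ with
$\lfloor200y+j/q\rfloor\ne\lfloor200y'+j/q\rfloor$ is at most $200|y-y'|+1/q$.
So there is a letter $j$ such that
\[
 \mu_\pi[\chi_{\pi j}=0]\le mt\bigl(400/\sqrt K+1/q\bigr)\le\frac1{2\ell}.
\]
Starting from the empty word, append such a letter $\ell$ times. The condition
$\Pr[\chi_\pi=1]\ge\frac12$ persists, because
$(1-\frac1{2\ell})^\ell\ge\frac12$.

\emph{Counting states.} Let $\comp_\pi(w)$ be the component of $w$ in the chain
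of $\mu_\pi$, and put $\Psi(\pi)=\EE_{\mu_\pi}\ln|\comp_\pi(W)|\ge0$. For a
step from $\pi$ to $\pi j$ on our path, let $\Gamma(w)$ be the set of points of
$\comp_\pi(w)$ with the same label $L_{\pi j}$ as $w$. Within a component, the
ratios $|\Gamma|/|\comp_\pi|$ form a probability distribution on labels. By
Gibbs' inequality and Lemma~\ref{lem:entropy},
\[
 \EE_{\mu_\pi}\ln\frac{|\comp_\pi(W)|}{|\Gamma(W)|}
 \ge H_{\mu_\pi}\bigl(L_{\pi j}(W)\mid\comp_\pi(W)\bigr)\ge10^{-6}t .
\]
Moreover, $\comp_{\pi j}(w)\subset\Gamma(w)$ and
$\mu_\pi\ge(1-\frac1{2\ell})\mu_{\pi j}$. Hence
$\Psi(\pi)\ge10^{-6}t+(1-\frac1{2\ell})\Psi(\pi j)$. Combining the $\ell$
steps,
\[
 c'\,t\ln B\ \ge\ \ln|\Omega|\ \ge\ \Psi(\emptyset)\ \ge\ 10^{-6}\,t\ell/2 .
\]
This is false for $\ell>2\cdot10^6c'\ln B$. With such a constant $\ell$, the
reduction runs in polynomial time and finds a solution of $f$.
\end{proof}

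\section{Advice of arbitrary dimension}\label{sec:any}

A quantum computer can prepare states whose matrices are too large to write
down. We therefore consider a problem that does not refer to any representation
of the advice. In \textsc{Quantum-Outcome} we are given a game $G$, with any
number of players, and $1/\eps$ in unary. We must output a table that is
entrywise within $\eps$ of some $Q\in\QUEQ_\eps(G)$. The problem
\textsc{Corr-Outcome} is the same with $\CORREQ_\eps(G)$.

For the game of Theorem~\ref{thm:circuit}, a solution with $\eps=1/(k|G|)$
determines the mean actions within $1/k$. It thus determines $\EE\,C(W)$ within
$2/k$, for some self-consistent forecast.

\subsection{Quantum and classical outcomes are equally hard to find}

\begin{theorem}\label{thm:equiv}
The problems \textsc{Corr-Outcome}, \textsc{Quantum-Outcome} and two-player
\textsc{Quantum-Outcome} are polynomial-time equivalent.
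\end{theorem}

\begin{proof}
Since $\CORREQ_\eps\subset\QUEQ_\eps$, it suffices to reduce the first problem
to the third. Let $(H,\eps)$ be an instance. We define a circuit $C$ whose
inputs and outputs have three blocks. The first block has a coordinate
$w_{i,t_i,a_i}$ for each player, type and action. The second and third blocks
have coordinates for the binary digits, to accuracy $1/k$, of the numbers
\begin{align*}
 u_w(i,t_i,a_i)&=\clip\sum_{\tv_{-i},\av_{-i}}P(\tv_{-i}\mid t_i)\,v_i(\tv,\av)
   \prod_{j\ne i}w_{j,t_j,a_j},\\
 q_w(\av\mid\tv)&=\prod_jw_{j,t_j,a_j}.
\end{align*}
Let $\widehat u_w(i,t_i,a_i)$ be the sum, with binary weights, of the
corresponding coordinates in the second block of $w$. Let $\sigma_i(w)$ be a
pure strategy that maximizes $\widehat u_w(i,t_i,\cdot)$ for each $t_i$. The
circuit outputs the indicators of $\sigma_i(w)(t_i)=a_i$, and the digits of
$u_w$ and $q_w$.

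A self-consistent forecast defines a classical mediator. She draws $W$. For
each player $i$, she then draws $W_i$ independently from the law of $W'$ given
$W$. Player $i$ learns $W_i$ and plays $\sigma_i(W_i)$.

Given $W$, the strategies are independent, and their marginals are within
$e(W)$ of the first block of $W$. So the outcome is within $O(|H|/k)$ of
$\EE\,q_W$, which we can read off from $\EE\,C(W)$ up to $O(1/k)$.

Similarly, given $(W,W_i)$, the action $a_i$ earns type $t_i$ the payoff
$u_W(i,t_i,a_i)$, up to $O(|H|^2e(W))$. The pair $(W_i,W)$ has the law of
$(W,W')$. Hence, given $W_i$ alone, this action earns
$\widehat u_{W_i}(i,t_i,a_i)$ up to an error whose maximum over $a_i$ has mean
$O(|H|^2/k)$. No deviation can therefore gain more than $O(|H|^2/k)$. Take for
$k$ a large multiple of $|H|^2/\eps$.
\end{proof}

\subsection{A lower bound for every efficient mediator}

An instance of \textsc{Sink-of-Verifiable-Line} consists of a circuit
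$S\colon\{0,1\}^m\to\{0,1\}^m$, a string $x_0$, an integer $N<2^m$ and a
circuit $V$. It is promised that, for $0\le i\le N$, we have $V(i,x)=1$ exactly
when $x=x_i:=S^i(x_0)$. The task is to find $x_N$. This problem is hard for
classical algorithms if sub-exponentially secure indistinguishability
obfuscation and injective one-way functions exist \cite{BPR}.

\begin{theorem}\label{thm:svl}
\textsc{Sink-of-Verifiable-Line} reduces in polynomial time to two-player
\textsc{Quantum-Outcome}.
\end{theorem}

The proof uses a binary hierarchy of checkpoints, like the trees in the lower
bounds for swap regret \cite{DDFG,PR}.

\begin{proof}
For $0\le b\le m$, let $i[b]$ be the integer $i$ with its $b$ lowest bits set
to zero. The \emph{record} of $i\le N$ is the string
$r(i)=(i,x_{i[0]},\dots,x_{i[m]})$, of a fixed length $l$. Records can be
recognized using $V$. From $r(i)$ we can compute every $r(i[b])$. We can also
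compute $r(i+1)$, because $(i+1)[b]$ is either $i+1$ or $i[b]$.

Put $\alpha=1/(4(m+1))$ and $k=200/\alpha$, and take the least prime
$p\ge2l/\alpha$. On input $w$, the circuit computes the record of an index
$i(w)$ defined below. For all $b\le m$, $u,z\in\FF_p$, positions $a\le l$ and
bits $\beta$, it outputs the indicator that $r(i(w)[b])$ has hash value $z$
under $\hash_u$ and has the bit $\beta$ at position $a$.

To \emph{decode} a vector $w$, form one string for each $(b,u,z)$, choosing at
each position the bit with the larger coordinate in $w$. Keep the strings that
are records. Let $i(w)=0$ if there are none. Otherwise let
$i(w)=\min\{N,j+1\}$, where $j$ is the largest index found.

Decoding has the following property. Suppose that $w$ is within $\alpha/8$ of
the mean of $C(W')$ under some law of $W'$, and that $i(W')[b]=j$ with
probability at least $\alpha$ under this law. Then decoding $w$ finds $r(j)$.
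Indeed, for some $u$ the other records that collide with $r(j)$ have total
probability at most $l/p\le\alpha/2$. For this $u$ and $z=\hash_u(r(j))$, every
bit is chosen correctly.

Now take a self-consistent forecast, and put $I=i(W)$ and $I'=i(W')$. By
exchangeability, $\Pr[I'\ge I]\ge\frac12$. So $\Pr[I'\ge I\mid W]\ge\frac14$
with probability at least $\frac13$. By Markov's inequality, with probability
at least $\frac14$ we have in addition $e(W)\le\alpha/8$.

Fix such a value of $W$. If $I'\ge I$, then either $I'=I$, or
$I'[b]=I[b]+2^b>I$, where $b<m$ is the highest position at which $I$ and $I'$
differ. One of these $m+1$ cases has conditional probability at least $\alpha$.
So decoding $W$ finds a record of index at least $I$. By the definition of
$i(W)$, this forces $I=N$.

We have shown that $\Pr[I=N]\ge\frac14\ge\alpha$. Since $2/k\le\alpha/8$,
decoding our approximation of $\EE\,C(W)$ yields $r(N)$, and hence $x_N$.
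\end{proof}

\begin{corollary}
Suppose that a polynomial-time quantum algorithm, given a two-player game $G$
and a type profile $\tv$, samples from $Q_G(\cdot\mid\tv)$ for some
$Q_G\in\QUEQ_{1/|G|}(G)$. Then \textsc{Corr-Outcome} and
\textsc{Sink-of-Verifiable-Line} can be solved in quantum polynomial time with
bounded error.
\end{corollary}

\begin{proof}
Both reductions need only the mean actions, within $1/k$. Polynomially many
samples give these with high probability.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}

Quantum advice enlarges the set of equilibria, but in the worst case it does
not make an equilibrium outcome easier to find at inverse-polynomial accuracy.
The trusted device of a belief-invariant equilibrium, which sees the types,
does make the problem easy. Several questions remain.
\begin{enumerate}
\item \textit{PPAD-hardness in unbounded dimension.} The exponent of the
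reduction in Theorem~\ref{thm:ppad} grows with $c$, and we have not proved
PPAD-hardness without a bound on the dimension. Is it PPAD-hard to prepare an
equilibrium state on polynomially many qubits?
\item \textit{Few actions.} Our games have polynomially many actions. Do the
results hold for two players with two actions each?
\item \textit{Between quantum and belief-invariant advice.} Semidefinite
relaxations of the quantum correlations interpolate between the two classes.
What is the right notion of equilibrium for them, and where does it become
hard to find?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Aaronson} S.~Aaronson. The complexity of agreement. STOC 2005.

\bibitem{AMP} A.~A.~Abbott, M.~Mhalla and P.~Pocreau. Improving social welfare
in non-cooperative games with different types of quantum resources.
arXiv:2211.01687.

\bibitem{Beyond} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich,
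T.~Sandholm and B.~H.~Zhang. On the complexity of correlated equilibria beyond
normal-form games. arXiv:2605.17665.

\bibitem{Fixed} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich,
T.~Sandholm and B.~H.~Zhang. Fixed sets and the hardness of computing
correlated equilibria. arXiv:2610.28141.

\bibitem{AFRSW} V.~Auletta, D.~Ferraioli, A.~Rai, G.~Scarpa and A.~Winter.
Belief-invariant and quantum equilibria in games of incomplete information.
arXiv:1605.07896.

\bibitem{Aumann} R.~J.~Aumann. Subjectivity and correlation in randomized
strategies. \emph{J. Math. Econom.} 1, 1974.

\bibitem{BPR} N.~Bitansky, O.~Paneth and A.~Rosen. On the cryptographic
hardness of finding a Nash equilibrium. FOCS 2015.

\bibitem{CDT} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of
computing two-player Nash equilibria. \emph{J. ACM} 56, 2009.

\bibitem{CHPS} V.~Cheval, F.~Horn, S.~Paul and M.~Shirmohammadi. Computing
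normal-form correlated equilibria in extensive-form games is in PPAD.
arXiv:2611.34897.

\bibitem{DDFG} Y.~Dagan, C.~Daskalakis, M.~Fishelson and N.~Golowich. From
external to swap regret 2.0: an efficient reduction for large action spaces.
STOC 2024.

\bibitem{DGP} C.~Daskalakis, P.~W.~Goldberg and C.~H.~Papadimitriou. The
complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos.
Pure-Circuit: strong inapproximability for PPAD. FOCS 2022.

\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen.
$\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem{KM} A.~Kajii and S.~Morris. The robustness of equilibria to incomplete
information. \emph{Econometrica} 65, 1997.

\bibitem{KKMTV} J.~Kempe, H.~Kobayashi, K.~Matsumoto, B.~Toner and T.~Vidick.
Entangled games are hard to approximate. \emph{SIAM J. Comput.} 40, 2011.

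\bibitem{Pappa} A.~Pappa, N.~Kumar, T.~Lawson, M.~Santha, S.~Zhang, E.~Diamanti
and I.~Kerenidis. Nonlocality and conflicting interest games. \emph{Phys. Rev.
Lett.} 114, 2015.

\bibitem{PR} B.~Peng and A.~Rubinstein. Fast swap regret minimization and
applications to approximate correlated equilibria. STOC 2024.

\bibitem{Personick} S.~D.~Personick. Application of quantum estimation theory
to analog communication over quantum channels. \emph{IEEE Trans. Inform.
Theory} 17, 1971.

\bibitem{Samet} D.~Samet. Iterated expectations and common priors. \emph{Games
Econom. Behav.} 24, 1998.

\bibitem{WSW} Y.~X.~Wang, G.~Scarpa and A.~Winter. Playing Bayesian games
better with separable quantum states than with any classical correlation.
arXiv:2607.09477.

\bibitem{Zhang} S.~Zhang. Quantum strategic game theory. ITCS 2012.

\end{thebibliography}
\end{document}
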